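# Switched Reference Models Without a Minimum Dwell Time: Optimal Redesign for Learn-to-Fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Learn-to-Fly (L2F), an aircraft identifies its dynamics in flight and redesigns its controller after every model update. The existing certificate for the resulting switched reference model requires a dwell time about ten times the update period that was flown. This paper shows that no minimum dwell time is needed when every redesign is optimal for one fixed cost. The plant is linear, its state is measured, and it lies in a known compact set of stabilizable models. This set may be nonconvex and may include unmatched uncertainty and unknown control directions. For every positive update period, and every learner that fits the recorded data within this set with sufficiently slow forgetting, linear-quadratic redesign gives exponential decay up to a term linear in the disturbance, the commands and the fitting tolerance. The models may jump arbitrarily, no excitation is required, and an $\mathcal L_1$ augmentation may be present. Second, the paper characterizes the continuous stabilizing design rules that have this property. The flown rule has it on a single-axis model and loses it on a model with two coupled axes. Finally, a semiglobal version is proved for analytic nonlinear models with regular optimal feedbacks, set-membership learners, small disturbances and an additional update trigger.

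## I. Introduction

The Learn-to-Fly (L2F) concept moves aerodynamic modeling and control design on board the vehicle [1]. The aircraft starts from a guessed model, refits it several times per second, and recomputes its control law from each new fit. The desired closed-loop dynamics therefore form a switched system, and the learner generates the switching signal.

Snyder, Zhao and Hovakimyan [2] analyzed and flew an $\mathcal L_1$ adaptive controller [3] in this setting. Their theorem covers matched uncertainties and requires the switched reference model to satisfy a dwell-time condition. They verified the condition for a dwell time of 2.15 s, but could not verify it for the 0.2 s update period of the flights. They also observed that the poor initial model probably produced unmatched and nonlinear errors. This leaves open whether the complete loop of fitting, redesigning and switching is stable at the rate at which it runs.

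Existing guarantees for such loops mostly restrict how the model moves. Classical indirect adaptive control, including its recent forms [4, 5], uses estimators whose increments are bounded by the prediction error. Supervisory control uses hysteresis to obtain an average dwell time [6]. In learning-based linear-quadratic (LQ) control, Ref. [7] assumes that all candidate closed loops contract one norm, and Ref. [8] removes this assumption by using excitation and a plant-dependent dwell time. Ref. [9] requires the learner to "chase" consistent models, which constrains its increments. Ref. [10] uses minimum-change updates and a parameter-observability assumption. Purpose-built switching logic can also stabilize compact families of plants [11].

The closest precedent is Morse's switching theorem [12], which permits any positive dwell time in supervisory control of single-input single-output plants. Section IV shows that with two inputs, stabilizing designs and perfectly fitting models can produce divergence.

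Our starting point is that optimality prevents this. Suppose that the old and the new model both reproduce the most recent interval of data. By analytic continuation, they agree along the entire future trajectory planned under the old model. That plan is therefore feasible for the new model, whose optimal cost cannot be larger. The value function does not increase at the switch, however far apart the two models are.

**Statement of Contributions.** The first three results concern linear models in a compact set, with measured state and unconstrained inputs.

1. Under LQ redesign with any update period $\tau>0$, the square root of the incurred cost is at most that of the first model's optimal cost plus a multiple of the prediction errors and added inputs (Theorem 1). The multiple is $O(\tau^{-n})$ as $\tau\to0$, and this order is sharp for $n\ge2$ states.
2. The complete loop then satisfies an exponential input-to-state bound for every learner that fits the data and forgets slowly enough. We also give a necessary and sufficient condition for any other continuous stabilizing rule to have this property (Theorem 2).
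3. The switched reference model of [2] can diverge with a dwell time of 0.2 s, so the missing certificate does not exist. The learning loop is nevertheless stable on a single-axis model. On two coupled axes it can diverge (Section IV).
4. Optimal redesign also gives semiglobal practical stability for analytic nonlinear models. This requires regular optimal feedbacks, a set-membership learner, small disturbances, and an extra update whenever the state moves a unit distance (Theorem 3).

Several ingredients are known. The comparison of optimal costs for models with the same closed loop is classical [13, 14]. Theorem 1 is a switched counterpart of the principle that certainty equivalence implies detectability [15]. Lemma 4 is a version of the subspace arguments in [7, 12]. To our knowledge, stability for multi-input plants with an arbitrary data-fitting learner and an arbitrary update period is new.

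Section II describes the L2F loop, and Section III contains the linear theory. Section IV treats the flown design and nonlinear models. Section V gives lower bounds.

We write $|\cdot|$ for the 2-norm of a vector or matrix and $\mathbb I$ for the identity. For a signal $f$ and an interval $J$,

$$\|f\|_J^2=\int_J|f|^2\,ds,\qquad \|f\|_{\lambda,t}^2=\int_0^te^{-\lambda(t-s)}|f(s)|^2\,ds .$$

The symbol $c_n$ denotes a constant that depends only on $n$ and may change from line to line.

## II. Overview of the Learn-to-Fly loop

We retain the following features of the system in [1, 2].

**Modeling:** Forces and moments computed from measurements are fitted by least squares to a pool of regressors, and a new model is issued periodically. Feedback can make the regressors nearly collinear, so very different models can fit equally well. We therefore assume that each model fits the data, and assume nothing about its distance from the previous model.

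**Guidance:** Guidance commands and programmed test inputs enter as an external signal. We do not require this signal to be exciting.

**Control:** A design rule maps the current model to a baseline feedback, which defines the current reference model. An adaptive augmentation reacts to the difference between the measured and predicted motion.

## III. Adaptive control with learned reference models

### A. Problem formulation

Consider the plant

$$\dot x=\theta_*z+d,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\qquad x(0)=x_0,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $p=n+m$. The unknown matrix $\theta_*$ belongs to a known set $\Theta$ of models $\theta=[A\ \ B]\in\mathbb R^{n\times p}$.

**Assumption 1.** The set $\Theta$ is compact. The design rule $K:\Theta\to\mathbb R^{m\times n}$ is continuous, and $F(\theta)=A+BK(\theta)$ is Hurwitz for every $\theta\in\Theta$.

Let $t_i=i\tau$ and $I_i=[t_i,t_{i+1})$. At time $t_i$ the learner issues a model $\theta_i\in\Theta$, with $\theta_0$ arbitrary. The input is

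$$u=K(\theta_i)x+v,\qquad v=u_{\rm ad}+r,\qquad t\in I_i,\tag{2}$$

where $u_{\rm ad}$ is the augmentation and $r$ is the external signal. The signals $d$ and $r$ are locally square integrable.

Put $G(\theta)=[\mathbb I\ \ K(\theta)^\top]^\top$, and let a subscript $i$ denote evaluation at $\theta_i$. The *residual* of a model is $w_\theta=\dot x-\theta z$. We write $w_j=w_{\theta_j}$, and we let $w$ equal $w_i$ on $I_i$. On $I_i$,

$$\dot x=F_ix+B_iv+w_i,\qquad z=G_ix+\begin{bmatrix}0\\v\end{bmatrix},\qquad(\theta_i-\theta_j)z=w_j-w_i.\tag{3}$$

**Assumption 2.** For a forgetting rate $\lambda\ge0$ and a tolerance $\delta\ge0$,

$$\|w_j\|_{\lambda,t_j}\le\|d\|_{\lambda,t_j}+\delta,\qquad j\ge1.\tag{4}$$

**Remark 1.** Since $w_{\theta_*}=d$, condition (4) says that each model fits the past nearly as well as the true one. Every least-squares minimizer of $\|w_\theta\|_{\lambda,t_j}$ over $\Theta$ satisfies it with $\delta=0$. A positive $\delta$ covers inexact minimization and bounded regularization or complexity penalties. When $\lambda>0$, it also covers bounded errors in the measurement of $\dot x$.

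### B. Control architecture

**Baseline law:** Our main example is the *LQ rule*

$$K(\theta)=-B^\top P(\theta),\qquad A^\top P+PA-PBB^\top P+\mathbb I=0,$$

where $P(\theta)>0$ is the stabilizing solution. This rule minimizes $\int_0^\infty|z|^2dt$, and the minimum from $x$ is $V_\theta(x)=x^\top P(\theta)x$. It satisfies Assumption 1 on every compact set of stabilizable pairs [16]. Other fixed positive definite state and input weights reduce to this case by a change of coordinates.

**Adaptive augmentation:** We need only the following property.

**Assumption 3.** There are $g\ge0$ and $k>0$ such that $|u_{\rm ad}(t)|\le g\|w\|_{k,t}$ for all $t$.

This holds for $u_{\rm ad}=0$. It also holds for the piecewise-constant $\mathcal L_1$ controller of [2] with a first-order filter. Let $\tau$ be a multiple of the sampling time $T_s$. On $I_i$, the state predictor, adaptive law and control law are

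$$\begin{aligned}
\dot{\hat x}&=F_i\hat x+B_iv+\hat\eta, &&\hat x(0)=x_0,\\
\hat\eta(t)&=-\Big(\int_0^{T_s}e^{-F_is}ds\Big)^{-1}\tilde x(jT_s), &&t\in[jT_s,(j+1)T_s),\\
\dot u_{\rm ad}&=-k(u_{\rm ad}+H_i\hat\eta), &&u_{\rm ad}(0)=0.
\end{aligned}$$

Here $\tilde x=\hat x-x$ and $|H_i|\le\bar H$. The choice in [2] is $H_i=B_i^\dagger$.

Suppose that $|F_i|T_s\le\frac12$ and $kT_s\le\frac12$. We have $\dot{\tilde x}=F_i\tilde x+\hat\eta-w$, and the adaptive law cancels the contribution of $\tilde x(jT_s)$ to $\tilde x((j+1)T_s)$. The inverse in that law has norm at most $1.5/T_s$. Hence $|\hat\eta|$ is at most $3/T_s$ times the integral of $|w|$ over the preceding sampling interval. The Cauchy–Schwarz inequality then gives

$$|u_{\rm ad}(t)|\le3k\bar He^{2kT_s}\int_0^te^{-k(t-s)}|w(s)|\,ds\le9\bar H\sqrt k\,\|w\|_{k,t}.$$

### C. Stability and performance analysis

Fix $\kappa\ge2$ that bounds $g$ and $1/k$, and bounds $|\theta|$, $|F(\theta)|$ and $|G(\theta)|$ on $\Theta$. For the LQ rule, let $\kappa$ also bound $|P(\theta)|$ and $|P(\theta)^{-1}|$.

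We first bound the state in terms of the residuals. We then show that the residuals are small outside a bounded number of intervals.

#### 1. Stability of the reference system

A sequence of models defines the switched reference system

$$\dot{\bar x}=F_i\bar x,\qquad\bar z=G_i\bar x,\qquad t\in I_i.\tag{5}$$

A dwell-time condition makes every trajectory of (5) decay. We will need this only for trajectories that reveal no disagreement among the models.

**Definition.** A trajectory of (5), together with its sequence of models, is *silent* if $(\theta_i-\theta_j)\bar z=0$ on $I_i$ for all $i,j\ge0$.

The first lemma is a quantitative form of analytic continuation.

**Lemma 1.** *Let the eigenvalues of $F\in\mathbb R^{n\times n}$ have real parts at most $-a<0$, and let $0<h\le1/|F|$. Every function $y(t)=Ce^{Ft}\xi$ satisfies*

$$\|y\|_{[0,\infty)}\le c_n(ah)^{1/2-n}\|y\|_{[0,h]}.$$

*Proof.* It suffices to treat scalar $y$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $F$. Put $y_0=y$ and $y_j=\dot y_{j-1}-\mu_jy_{j-1}$. The Cayley–Hamilton theorem gives $y_n=0$.

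For solutions of this triangular system, $\|y_0\|_{[0,1]}^2$ is a positive definite Hermitian form in $(y_0(0),\dots,y_{n-1}(0))$. The form is continuous in the $\mu_j$, so it is uniformly positive definite on the polydisc $|\mu_j|\le1$. Since $|h\mu_j|\le1$, rescaling time by $h$ gives

$$|y_j(0)|\le c_nh^{-j-1/2}\|y\|_{[0,h]},\qquad0\le j<n.$$

Variation of constants and Young's inequality give

$$\|y_{j-1}\|_{[0,\infty)}\le a^{-1/2}|y_{j-1}(0)|+a^{-1}\|y_j\|_{[0,\infty)}.$$

Therefore $\|y\|_{[0,\infty)}\le c_n\sum_{j<n}(ah)^{-j-1/2}\|y\|_{[0,h]}$. The claim follows because $ah\le1$. ∎

For the LQ rule, the Riccati equation gives the following identity along any signals $x,u$ and for any model $\theta$:

$$\frac d{dt}V_\theta(x)=-|z|^2+|u-K(\theta)x|^2+2x^\top P(\theta)w_\theta.\tag{6}$$

**Lemma 2.** *Consider the LQ rule. Let $\theta,\theta'\in\Theta$ and $\bar z(t)=G(\theta)e^{F(\theta)t}\xi$. Then*

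$$V_{\theta'}(\xi)\le V_\theta(\xi)+2\kappa\sqrt{V_\theta(\xi)}\,\|(\theta'-\theta)\bar z\|_{[0,\infty)}.$$

*Proof.* Apply (6) with the model $\theta'$ to the trajectory $\bar z$, on which $w_{\theta'}=(\theta-\theta')\bar z$. Integrate over $[0,\infty)$ and discard the nonnegative middle term. The result follows from $\|\bar z\|_{[0,\infty)}^2=V_\theta(\xi)$ and the Cauchy–Schwarz inequality. ∎

The next theorem uses neither (1) nor Assumptions 2 and 3. The signal $x$ may come from any plant.

**Theorem 1.** *Let $\Theta$ be a compact set of stabilizable pairs, let $K$ be the LQ rule, and let $\tau>0$. Let $(\theta_i)$ be any sequence in $\Theta$. Let $x$ be absolutely continuous, let $\dot x$ and $v$ be locally square integrable, and let $u$ be given by (2). Define*

$$W_i=\sqrt{V_i(x(t_i))},\qquad\epsilon_i=\|w_i\|_{I_i}+\|w_{i+1}\|_{I_i}+\|v\|_{I_i}.$$

*Then, with $\tau_0=\min\{\tau,1/\kappa\}$ and $b=c_n\kappa^{n+3}\tau_0^{-n}$, for all $i$ and $N$,*

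$$W_{i+1}\le e^{-\tau/(2\kappa)}W_i+b\,\epsilon_i,\tag{7}$$

$$\|z\|_{[0,t_N]}\le W_0+2b\Big(\sum_{i<N}\epsilon_i^2\Big)^{1/2}.\tag{8}$$

*In particular, every silent trajectory of the LQ rule tends to zero.*

*Proof.* Fix $i$, and put $\xi=x(t_{i+1})$, $\Delta=\theta_{i+1}-\theta_i$ and $J=[t_{i+1}-\tau_0,t_{i+1})$. Consider the old model's plan through $\xi$:

$$\bar x(t)=e^{F_i(t-t_{i+1})}\xi,\qquad\bar z=G_i\bar x,\qquad t\ge t_{i+1}-\tau_0.$$

We have $\|B_iv+w_i\|_{I_i}\le\kappa\epsilon_i$, and $|e^{F_is}|\le3$ for $|s|\le\tau_0$. Solving (3) backward from $t_{i+1}$ gives

$$\|x-\bar x\|_J\le3\tau_0\kappa\epsilon_i\le3\epsilon_i,\qquad\|z-\bar z\|_J\le4\kappa\epsilon_i.\tag{9}$$

Since $\Delta z=w_i-w_{i+1}$ and $|\Delta|\le2\kappa$, it follows that $\|\Delta\bar z\|_J\le9\kappa^2\epsilon_i$.

The Riccati equation gives $F_i^\top P_i+P_iF_i\le-\mathbb I\le-P_i/\kappa$. Lemma 1 therefore applies with $a=1/(2\kappa)$ and $h=\tau_0$, and yields

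$$Q:=\|\Delta\bar z\|_{[t_{i+1},\infty)}\le c_n\kappa^2(\kappa/\tau_0)^{n-1/2}\epsilon_i.\tag{10}$$

By Lemma 2,

$$W_{i+1}^2\le V_i(\xi)+2\kappa Q\sqrt{V_i(\xi)}.\tag{11}$$

In particular, $W_{i+1}\le\sqrt{V_i(\xi)}+\kappa Q$. Variation of constants in the norm $\sqrt{V_i}$ gives

$$\sqrt{V_i(\xi)}\le e^{-\tau/(2\kappa)}W_i+\sqrt\kappa\int_{I_i}e^{-(t_{i+1}-s)/(2\kappa)}|B_iv+w_i|\,ds\le e^{-\tau/(2\kappa)}W_i+\kappa^2\epsilon_i.$$

Together with (10), this proves (7).

To prove (8), integrate (6) over $I_i$:

$$V_i(\xi)-W_i^2\le-\|z\|_{I_i}^2+\epsilon_i^2+2\kappa\epsilon_i\|z\|_{I_i}.$$

By (9), $\sqrt{\tau_0}\,|\xi|\le3\|\bar x\|_J\le3\|z\|_{I_i}+9\epsilon_i$. Using this bound, (10) and $V_i(\xi)\le\kappa|\xi|^2$ in the last term of (11), we obtain

$$W_{i+1}^2-W_i^2\le-\|z\|_{I_i}^2+b\,\epsilon_i\big(\|z\|_{I_i}+\epsilon_i\big).$$

Put $Z=\|z\|_{[0,t_N]}$ and $E^2=\sum_{i<N}\epsilon_i^2$. Summation gives $Z^2\le W_0^2+bE(Z+E)$, so $Z\le W_0+(b+\sqrt b)E$. We may take $b\ge1$, and (8) follows.

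On a silent trajectory every $\epsilon_i$ vanishes, so (7) gives convergence. ∎

For other rules, decay of the silent trajectories implies a similar estimate over several intervals.

**Lemma 3.** *Let Assumption 1 hold, and suppose that every silent trajectory tends to zero. There are an integer $M\ge1$ and a constant $b$ such that all signals satisfying (3) obey, for every $i$ and $J=[t_i,t_{i+M})$,*

$$|x(t_{i+M})|\le\tfrac12|x(t_i)|+b\Big(\|v\|_J+\sum_{j=i}^{i+M}\|w_j\|_J\Big).\tag{12}$$

*Proof.* By shifting time, take $i=0$. For a trajectory of (5) starting at $\xi$, put

$$\chi_M=\sum_{l,j<M}\|(\theta_l-\theta_j)\bar z\|_{I_l}.$$

This function is continuous in $(\xi,\theta_0,\dots,\theta_{M-1})$ and positively homogeneous in $\xi$.

There is an $M_0$ such that $\chi_{M_0}=0$ implies $|\bar x(t_l)|\le\frac12|\xi|$ for some $1\le l\le M_0$. Otherwise, take a counterexample with $|\xi|=1$ for each $M_0$. A diagonal subsequence converges to a silent trajectory with $|\bar x(t_l)|\ge\frac12$ for all $l$, contrary to the hypothesis.

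Let $M=qM_0$ and suppose that $\chi_M=0$. Apply the preceding statement repeatedly, until fewer than $M_0$ intervals remain. This gives $|\bar x(t_M)|\le2^{-q}e^{\kappa M_0\tau}|\xi|$. Fix $q$ so that the factor is at most $\frac14$.

Then $\chi_M$ is positive on the compact set where $|\xi|=1$ and $|\bar x(t_M)|\ge\frac12$. Hence there is a constant $C$ such that every trajectory of (5) satisfies

$$|\bar x(t_M)|\le\tfrac12|\xi|+C\chi_M.\tag{13}$$

Now let $\xi=x(0)$, and let $\epsilon$ denote the bracket in (12). By (3) and Gronwall's inequality, $\sup_J|x-\bar x|$ and $\|z-\bar z\|_J$ are at most a constant times $\epsilon$. The last identity in (3) gives the same bound for $\chi_M$. Substitution in (13) proves (12). ∎

#### 2. Transient and steady-state performance

Assumption 2 bounds a model's residual on past data. The next lemma bounds it on the interval where the model is used, by comparing it with later models.

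**Lemma 4.** *Let $\Delta_0,\dots,\Delta_N\in\mathbb R^{n\times p}$ satisfy $|\Delta_j|\le L$, and let $\eta>0$. There is a set $\mathcal E\subset\{0,\dots,N\}$ with at most $p$ elements such that, for every $i$ and every $y\in\mathbb R^p$,*

$$|\Delta_iy|\le\eta|y|+C_\eta\max_{j\in\mathcal E,\ j\ge i}|\Delta_jy|,\qquad C_\eta=(1+L/\eta)^p.$$

*An empty maximum is zero.*

*Proof.* Process the indices in the order $N,N-1,\dots,0$, maintaining an initially empty orthonormal list. Let $\Pi$ be the orthogonal projector onto its span. While $|\Delta_j(\mathbb I-\Pi)|>\eta$ at the current index $j$, include $j$ in $\mathcal E$, choose a unit vector $f$ with $|(\mathbb I-\Pi)\Delta_j^\top f|>\eta$, and append the normalization of $(\mathbb I-\Pi)\Delta_j^\top f$ to the list. At most $p$ vectors are appended in total.

Fix $i$ and $y$, and let $\mu$ be the maximum in the statement. Let $q_1,q_2,\dots$ be the vectors appended by the time index $i$ is finished. Let $\Pi_l$ project onto the span of the first $l$ of them, and put $s_l=\mu+L|\Pi_ly|$. If $q_{l+1}$ was appended at index $j$, then

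$$|q_{l+1}^\top y|\le\eta^{-1}|\Delta_j(\mathbb I-\Pi_l)y|\le s_l/\eta.$$

Thus $s_0=\mu$ and $s_{l+1}\le(1+L/\eta)s_l$. When index $i$ is finished, $|\Delta_i(\mathbb I-\Pi)|\le\eta$. Hence $|\Delta_iy|\le\eta|y|+L|\Pi y|\le\eta|y|+C_\eta\mu$. ∎

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and fix $\tau>0$, $g\ge0$ and $k>0$. The following are equivalent.*

*(i) Every silent trajectory tends to zero.*

*(ii) There are $c,\gamma>0$ such that, for all $\lambda\in[0,\gamma]$, $\delta\ge0$ and $\theta_*\in\Theta$, every solution of (1) and (2) satisfying Assumptions 2 and 3 obeys*

$$|x(t)|+|u(t)-r(t)|\le c\big(e^{-\gamma t}|x_0|+\|d\|_{\lambda,t}+\|r\|_{\lambda,t}+\delta\big),\qquad t\ge0.\tag{14}$$

*For the LQ rule, both statements hold for every $\tau>0$, with $\gamma=1/(4\kappa)$. If in addition $\tau\le\kappa^{-4}$, one can take $c=\tau^{-C}$, where $C$ depends only on $n$ and $m$.*

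*Proof.* A silent trajectory solves (1) and (2) with $\theta_*=\theta_0$ and $d=r=u_{\rm ad}=0$. All its residuals vanish, so Assumptions 2 and 3 hold with $\delta=0$. Thus (ii) implies (i).

Assume (i). For the LQ rule, use (7), with $M=1$ and $a=1/(2\kappa)$. For any other rule, use (12), with $W_i=|x(t_i)|$ and $a=\ln2/(M\tau)$. In both cases,

$$\kappa^{-1/2}|x(t_i)|\le W_i\le\kappa^{1/2}|x(t_i)|.$$

Put $T=M\tau$, and call $J_l=[lT,(l+1)T)$ the $l$th *block*. Then

$$W_{(l+1)M}\le e^{-aT}W_{lM}+b\big(\|v\|_{J_l}+E_l\big),\qquad E_l=\sum_{j=lM}^{(l+1)M}\|w_j\|_{J_l}.\tag{15}$$

Define $\gamma=\frac12\min\{a,k/2\}$, $\varrho=e^{-\gamma T/2}$ and $Y(s)=\|w\|_{k,s}$. Fix $t$, and put

$$N=\lfloor t/T\rfloor,\qquad D=\|d\|_{\lambda,t}+\|r\|_{\lambda,t}+\delta,\qquad D_l=e^{\lambda(t-lT)/2}D.$$

For $l\le N$, the $L^2$ norms of $d$ and $r$ on $J_l\cap[0,t]$ sum to at most $D_l$.

*Step 1: growth on any block.* Let $\Sigma^2=|x|^2+Y^2+|d|^2+|r|^2$. Equations (1) and (2) and Assumption 3 give $|z|\le2\kappa\Sigma$, $|\dot x|\le3\kappa^2\Sigma$ and $|w|\le5\kappa^2\Sigma$. Hence

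$$\frac d{ds}\big(|x|^2+Y^2\big)\le27\kappa^4\Sigma^2.$$

By Gronwall's inequality, there is $L_0\ge1$, depending only on $\kappa$ and $T$, such that for $0\le s'-s\le T$,

$$|x(s')|+Y(s')+\|z\|_{[s,s']}\le L_0\big(|x(s)|+Y(s)+\|d\|_{[s,s']}+\|r\|_{[s,s']}\big).\tag{16}$$

If $T\le\kappa^{-4}$, then $L_0$ is at most an absolute constant times $\kappa^3$.

*Step 2: including the augmentation.* Let $l<N$. Since $\|w\|_{J_l}\le E_l$,

$$Y((l+1)T)\le\varrho^4Y(lT)+E_l,\qquad\|v\|_{J_l}\le g\sqrt T\,\big(Y(lT)+E_l\big)+D_l.$$

Define

$$\nu=1+\frac{bg\sqrt T}{\varrho^3-\varrho^4},\qquad U_l=W_{lM}+\nu Y(lT),\qquad L_1=\nu+b(1+g\sqrt T).$$

Since $e^{-aT}\le\varrho^4$, inequality (15) gives

$$U_{l+1}\le\varrho^3U_l+L_1(E_l+D_l).\tag{17}$$

With $L_2=(\kappa+\nu\sqrt\kappa)L_0$, inequality (16) gives

$$\|z\|_{J_l}\le L_0(\sqrt\kappa\,U_l+D_l),\qquad U_{l+1}\le L_2(U_l+D_l).\tag{18}$$

*Step 3: all but $p$ blocks contract.* Apply Lemma 4 to $\Delta_j=\theta_j-\theta_*$, $0\le j\le NM$, with $L=2\kappa$ and

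$$\eta=\frac{\varrho^2-\varrho^3}{(M+1)L_0L_1\sqrt\kappa}\le1.$$

Call a block $l<N$ *regular* if $\mathcal E$ contains none of $lM,\dots,(l+1)M-1$. At most $p$ blocks are not regular.

For $(l+1)M\le j\le NM$, the block $J_l$ lies before $t_j$. Since $\Delta_jz=d-w_j$, Assumption 2 gives

$$\|\Delta_jz\|_{J_l}\le e^{\lambda(t_j-lT)/2}\big(2\|d\|_{\lambda,t_j}+\delta\big)\le2D_l.\tag{19}$$

The last step uses $t_j\le t$ and the monotonicity of $s\mapsto e^{\lambda s/2}\|d\|_{\lambda,s}$.

Let the block be regular, and let $lM\le i\le(l+1)M$. Every $j\in\mathcal E$ with $j\ge i$ is covered by (19). Lemma 4 therefore yields

$$\|w_i\|_{J_l}\le\eta\|z\|_{J_l}+(1+2pC_\eta)D_l.$$

Sum over $i$ and use (17) and (18). On every regular block,

$$U_{l+1}\le\varrho^2U_l+L_3D_l,\qquad L_3=L_1\big(1+(M+1)(L_0+1+2pC_\eta)\big).\tag{20}$$

*Step 4: iteration.* Use (20) on regular blocks and (18) on the others. This gives

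$$U_N\le(L_2\varrho^{-2})^p\Big(\varrho^{2N}U_0+(L_2+L_3)\sum_{l<N}\varrho^{2(N-1-l)}D_l\Big).$$

Because $\lambda\le\gamma$, we have $D_l\le\varrho^{-(N+1-l)}D$. The sum is therefore at most $D\varrho^{-2}/(1-\varrho)$. Also, $U_0\le\sqrt\kappa|x_0|$ and $\varrho^{2N}\le\varrho^{-2}e^{-\gamma t}$. Apply (16) on $[NT,t]$ and use $|u-r|\le\kappa(|x|+Y)$. This proves (14), since none of the constants depends on $t$, $\lambda$, $\delta$, $\theta_*$ or the signals.

For the LQ rule, (i) holds by Theorem 1, and $k\ge1/\kappa$ gives $\gamma=1/(4\kappa)$. If $\tau\le\kappa^{-4}$, then $\tau\le1/16$, $\varrho\ge\frac12$ and $1-\varrho\ge\tau/(16\kappa)$. In turn, each of $b$, $L_0$, $\nu$, $L_1$, $L_2$, $1/\eta$, $C_\eta$ and $L_3$ is bounded by a power of $1/\tau$ whose exponent depends only on $n$ and $m$. So is $c$. ∎

**Remark 2.** With $\tau=\kappa^{-4}$, the transient bound is polynomial in $\kappa$ for fixed dimensions. The standard dwell-time argument with the same constants requires $\tau>2\kappa\ln\kappa$. The state can grow exponentially throughout such an interval if the initial model is wrong.

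**Remark 3.** For $\lambda>0$, bounded $d$ and $r$ give bounded signals, since $\|d\|_{\lambda,t}\le\lambda^{-1/2}\sup|d|$. With a least-squares learner, the true model may also drift within $\Theta$ at a rate $|\dot\theta_*|\le\mu$. To see this, fix $t$, regard $\theta_*(t)$ as the true model, and add $(\theta_*(s)-\theta_*(t))z(s)$ to the disturbance. Condition (4) still holds, and the added term has weighted norm at most $\mu\sqrt{2/\lambda^3}\sup_{s\le t}|z(s)|$. By (14), boundedness persists if $c\mu\sqrt{2/\lambda^3}<1$.

## IV. Controller design for Learn-to-Fly

### A. Mathematical model and baseline controller

For wings-level motion at a constant flight path angle, the linearized pitch dynamics are

$$\ddot\vartheta=M_\alpha\vartheta+M_q\dot\vartheta+M_\delta u.\tag{21}$$

The dynamic inversion law of [2] keeps the natural frequency of the learned model and assigns a damping ratio of $0.8$. On (21), with commands absorbed into $r$, it is

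$$u=-M_\delta^{-1}\big((M_\alpha+\omega^2)\vartheta+(M_q+1.6\,\omega)\dot\vartheta\big),\qquad\omega=\sqrt{|M_\alpha|}.\tag{22}$$

We clip $\omega$ to the range $[0.5,20]$ rad/s considered in [2]. The reference model is

$$\ddot\vartheta+1.6\,\omega\dot\vartheta+\omega^2\vartheta=0.\tag{23}$$

### B. Inflight updates on one axis

**Proposition 1.** *There is a periodic signal $\omega(t)\in[0.5,5]$, switching only at multiples of 0.2 s, for which (23) has an exponentially growing solution.*

*Proof.* With $\psi=0.6\,\omega t$, the transition matrix for constant $\omega$ is

$$\Phi(\omega,t)=e^{-0.8\omega t}\begin{bmatrix}\cos\psi+\frac43\sin\psi&\frac5{3\omega}\sin\psi\\-\frac{5\omega}3\sin\psi&\cos\psi-\frac43\sin\psi\end{bmatrix}.$$

Hold $\omega=0.7,\,5,\,0.7$ for 0.2 s each, and then hold $\omega=0.5$ for 2 s. With entrywise errors below $10^{-3}$,

$$\Phi(5,0.2)\Phi(0.7,0.2)\approx\begin{bmatrix}0.695&0.194\\-2.098&-0.352\end{bmatrix},\qquad\Phi(0.5,2)\Phi(0.7,0.2)\approx\begin{bmatrix}0.629&0.795\\-0.212&-0.012\end{bmatrix}.$$

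The transition matrix over one period has trace below $-1.25$ and determinant $e^{-3.648}<0.03$. Its characteristic polynomial is negative at $-1$, so it has an eigenvalue below $-1$. ∎

This signal jumps only between adjacent frequency subintervals of [2]. The condition sought there for a 0.2 s dwell time is therefore false on the stated range. The growing trajectory, however, cannot be silent for (21). This follows from a state-feedback counterpart of Morse's result [12].

**Corollary 1.** *Let Assumption 1 hold with $m=1$, and let every model be controllable. Then statement (ii) of Theorem 2 holds for every $\tau>0$.*

*Proof.* Take a silent trajectory. Let $S$ and $X$ be the spans of the values of $\bar z$ and $\bar x$. All the models $\theta_j$ agree on $S$, and $\theta_0S\subset X$ because $\dot{\bar x}=\theta_0\bar z$.

If $(0,1)\notin S$, then $S$ is the graph of a linear map on $X$. Hence $\bar x$ solves a time-invariant linear equation and is analytic. It equals $e^{F_0t}\bar x(0)$ on $I_0$, and therefore for all $t$.

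If $(0,1)\in S$, then $S=X\times\mathbb R$. Thus $X$ contains $B_0$ and is invariant under $A_0$. Controllability gives $X=\mathbb R^n$, so all the models coincide.

In both cases $\bar x(t)=e^{F_0t}\bar x(0)\to0$, and Theorem 2 applies. ∎

In particular, (14) holds for the rule (22) at 5 Hz, for sufficiently slow forgetting, on any compact set of models (21) with $M_\delta\ne0$. The signs of $M_\alpha$ and $M_\delta$ may be unknown.

### C. Inflight updates on coupled axes

Corollary 1 fails for two inputs. Let $\vartheta,u\in\mathbb R^2$, and consider the controllable models

$$\ddot\vartheta=M(\omega)\vartheta+u,\qquad M(\omega)=-\omega^2\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\omega\in[0.5,5].$$

Apply dynamic inversion with the frequency $\sqrt{|M_{jj}|}=\omega$ on each axis:

$$u=-M(\omega)\vartheta-\omega^2\vartheta-1.6\,\omega\dot\vartheta.$$

Let $\vartheta_1=\vartheta_2$ be the growing solution of Proposition 1. Then $M(\omega)\vartheta=0$ for every $\omega$, so this trajectory is silent. A least-squares learner that breaks ties according to the periodic signal drives the state to infinity. Its predictions are exact, so the $\mathcal L_1$ augmentation stays at zero. By Theorem 2, LQ redesign is stable on the same models for every way of breaking ties.

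### D. Nonlinear aerodynamic models

The L2F learner uses a pool of nonlinear regressors. Accordingly, consider

$$\dot x=\theta_*\varphi(z)+d,\qquad\theta_*\in\Theta,$$

where $\Theta\subset\mathbb R^{n\times p}$ is compact and $\varphi:\mathbb R^{n+m}\to\mathbb R^p$ is real analytic with $\varphi(0)=0$. Here $p$ is the number of regressors. The cost is $\int_0^\infty\ell(z)\,dt$, where $\ell\ge0$ is continuous and $\ell(x,u)>0$ for $x\ne0$.

**Assumption 4.** There are continuous functions $\pi(\theta,x)$ and $V(\theta,x)$, both vanishing at $x=0$, with the following properties.

- The feedback $\pi$ is locally Lipschitz in $x$, uniformly in $\theta$, and $\min_\theta V(\theta,x)\to\infty$ as $|x|\to\infty$.
- For every $\theta$ and $\xi$, the trajectory $\bar z$ of the undisturbed model $\theta$ from $\xi$ under $u=\pi(\theta,x)$ exists on $[0,\infty)$ and is real analytic in time.
- Its cost is $V(\theta,\xi)$, and no trajectory of that model from $\xi$ with locally bounded input costs less.

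We call $\bar z$ the *plan* of $(\theta,\xi)$.

**Remark 4.** Analyticity in time is automatic if $\pi$ is analytic in $x$. It is also automatic if $\varphi$ is affine in $u$, $\ell=q(x)+|u|^2$ with $q$ analytic, and $V(\theta,\cdot)$ is $C^1$. In that case, apply the maximum principle on any finite horizon with terminal cost $V$. The plan and its costate then solve an analytic Hamiltonian system.

Use $u=\pi(\theta_i,x)+r$ on $I_i=[t_i,t_{i+1})$, without augmentation. To exclude finite escape we add a trigger, in the spirit of [10]: $t_{i+1}$ is the first time at which $t=t_i+\tau$ or $|x(t)-x(t_i)|=1$. With $w_j=\dot x-\theta_j\varphi(z)$, assume that

$$|d|\le\delta,\qquad|r|\le\delta,\qquad|w_j|\le\delta\ \text{ almost everywhere on }[0,t_j)\text{ for every }j.\tag{24}$$

Thus the learner may choose any model in $\Theta$ that the data have not falsified.

**Theorem 3.** *Let Assumption 4 hold, and let $\tau,R>0$. There is an $R'$ with the following property. For every $\varepsilon>0$ there are $\delta,T>0$ such that every solution with $|x_0|\le R$ satisfying (24) exists for all time and obeys*

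$$|x(t)|\le R'\quad(t\ge0),\qquad|x(t)|\le\varepsilon\quad(t\ge T).$$

*In particular, if $d=r=0$ and every model fits the past exactly, then $x(t)\to0$ from every initial state.*

*Proof.* Take $\delta\le1$, and now put $W_i=V(\theta_i,x(t_i))$. By the trigger and Assumption 4, there is a nondecreasing function $\Psi$, with $\Psi(s)\ge s$, such that

$$V(\theta,x(t))\le\Psi(W_i),\qquad\theta\in\Theta,\quad t\in[t_i,t_{i+1}].\tag{25}$$

Let $\beta_0=\max\{V(\theta,x):\theta\in\Theta,\ |x|\le R\}$ and $\beta_{l+1}=\Psi(\beta_l)$. On intervals with $W_i\le\beta_p$, the signals $z$ and $\dot x$ are uniformly bounded. These intervals therefore have length at least some $\tau_1>0$.

*Step 1: small residuals give descent.* We claim that for every $a>0$ there is an $\eta>0$ such that

$$W_i\le\beta_p\ \text{ and }\ |r|,|w_i|,|w_{i+1}|\le\eta\text{ on }I_i\quad\Longrightarrow\quad W_{i+1}\le\max\{a,W_i-\eta\}.\tag{26}$$

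Otherwise, take counterexamples with $\eta\to0$, each shifted to start at time zero. Along a subsequence, the two models converge to $\theta$ and $\theta'$, the initial states converge to $\xi$, and the interval lengths converge to $h\ge\tau_1$. By Gronwall's inequality, the trajectories converge uniformly to the plan $\bar z$ of $(\theta,\xi)$.

Since $(\theta_i-\theta_{i+1})\varphi(z)=w_{i+1}-w_i$, the function $(\theta-\theta')\varphi(\bar z)$ vanishes on $[0,h)$. By analyticity it vanishes on $[0,\infty)$. Hence $\bar z$ is also a trajectory of $\theta'$, and optimality gives

$$V(\theta',\bar x(h))\le V(\theta,\xi)-\int_0^h\ell(\bar z)\,dt.$$

The failure of (26) gives $V(\theta',\bar x(h))\ge\max\{a,V(\theta,\xi)\}$ in the limit. The integral must vanish, so $\xi=0$. Then $a\le V(\theta,0)=0$, a contradiction.

*Step 2: small states stay small for one interval.* For every $a'>0$ there is an $a\in(0,a']$ such that

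$$W_i\le a\ \text{ and }\ \delta\le a\quad\Longrightarrow\quad V(\theta,x(t))\le a'\ \text{ for all }\theta\in\Theta,\ t\in[t_i,t_{i+1}].\tag{27}$$

Indeed, $V(\theta,x)$ is small exactly when $|x|$ is small, uniformly in $\theta$. The vector fields $\theta_*\varphi(x,\pi(\theta_i,x))$ vanish at the origin and are uniformly Lipschitz near it. Gronwall's inequality on an interval of length at most $\tau$ gives (27).

*Step 3: conclusion.* Choose $a_{p+1}\in(0,\beta_0]$ so that $V(\theta,x)\le a_{p+1}$ implies $|x|\le\varepsilon$. For $l=p,\dots,0$, obtain $a_l$ from (27) with $a'=a_{l+1}$. Take $\eta$ from (26) with $a=a_0$. Choose $\eta'>0$ so that $\eta'|\varphi(z)|\le\eta/2$ on intervals with $W_i\le\beta_p$. Finally, choose $\delta\le\min\{1,a_0\}$ with $(1+2C_{\eta'})\delta\le\eta/2$, where $C_{\eta'}$ is the constant of Lemma 4 for $L=\operatorname{diam}\Theta$.

Fix $N$, and apply Lemma 4 with $\eta'$ to $\Delta_j=\theta_j-\theta_*$, $j\le N$. For $j>i$, condition (24) gives $|\Delta_j\varphi(z)|\le2\delta$ on $I_i$. If $i<N$, $i\notin\mathcal E$ and $W_i\le\beta_p$, then on $I_i$,

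$$|w_i|\le\delta+\eta/2+2C_{\eta'}\delta\le\eta.$$

Thus (26) applies at these indices, and (25) applies at the indices in $\mathcal E$. By induction, $W_i\le\beta_l$ for $i\le N$, where $l\le p$ counts the elements of $\mathcal E$ below $i$. Since $N$ is arbitrary, $t_i\to\infty$ and $V(\theta,x(t))\le\Psi(\beta_p)$ for all $t$. This determines $R'$ independently of $\varepsilon$.

Let $N_0=\lceil\beta_p/\eta\rceil$ and $N\ge(p+1)(N_0+1)$. There are $N_0$ consecutive indices below $N$ outside $\mathcal E$. After them, (26) gives $W\le a_0$. From then on, an index outside $\mathcal E$ preserves a bound $W\le a_l$, and an index in $\mathcal E$ replaces it by $W\le a_{l+1}$. Hence $W_N\le a_p$, and (27) gives $|x|\le\varepsilon$ on $I_N$. We may take $T=(p+1)(N_0+1)\tau$. ∎

## V. Worst-case results for fast updates

Every positive update period gives stability under LQ redesign, but the constants cannot be uniform as $\tau\to0$.

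**Proposition 2.** *For every $n\ge2$ there are a compact set of controllable single-input models and a constant $c'>0$ such that the following hold for the LQ rule and all sufficiently small $\tau$.*

*(a) Any $b$ for which (8) is valid satisfies $b\ge c'\tau^{-n}$.*

*(b) Any $c$ for which (14) is valid with $\lambda=\gamma=1/(4\kappa)$ satisfies $c\ge c'\tau^{1-n}$.*

*Proof.* Let $A_{j+1,j}=1=-A_{j,j+1}$, with all other entries zero, and let $B_0$ be the first coordinate vector. Then $A$ is skew-symmetric and $(A,B_0)$ is controllable. Let $\Theta$ consist of the models $[A\ \ OB_0]$, where $O$ ranges over the closure of $\{e^{At}:t\in\mathbb R\}$. Each $O$ is orthogonal and commutes with $A$. The corresponding model is therefore controllable, and its LQ gain is $K_0O^\top$, where $K_0$ is the gain for $(A,B_0)$. Take $\theta_i=[A\ \ e^{At_i}B_0]$.

Choose a unit vector $\xi$ satisfying the $n-1$ linear conditions

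$$K_0A^j\xi=0\quad(1\le j\le n-2),\qquad\int_0^\tau K_0e^{As}\xi\,ds=0.$$

The function $f(s)=K_0e^{As}\xi$ equals $f(0)+O(\tau^{n-1})$ on $[0,\tau]$ and has zero mean. Hence $f=O(\tau^{n-1})$ there.

(a) Take $v=0$ and

$$x(t_i+s)=e^{At_i}\Big(e^{As}\xi+B_0\int_0^sf\Big),\qquad0\le s<\tau.$$

This signal is continuous because $f$ has zero mean. On $I_0$,

$$u=f+O(\tau^n),\qquad w_0=-F_0B_0\int_0^sf=O(\tau^n),\qquad w_1=w_0-(e^{A\tau}-\mathbb I)B_0u=O(\tau^n).$$

By symmetry, the same bounds hold on every interval. Thus $(\sum_{i<N}\epsilon_i^2)^{1/2}=O(\tau^n)\sqrt{t_N}$, while $\|z\|_{[0,t_N]}\ge\frac12\sqrt{t_N}$. Let $N\to\infty$ in (8).

(b) Take $x(t)=e^{At}\xi$, $u_{\rm ad}=r=0$, $\theta_*=\theta_0$ and $d=-B_0u$. Then $u(t_i+s)=f(s)$, so $|d|=O(\tau^{n-1})$. Every model in $\Theta$ has a residual of magnitude $|d|$, so (4) holds with $\delta=0$. Since $|x(t)|=1$, letting $t\to\infty$ in (14) proves the claim. ∎

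The same family shows that continuous updating can fail. If $K_0\xi=0$ and $\theta(t)=[A\ \ e^{At}B_0]$, then $x=e^{At}\xi$ and $u=0$ solve the closed loop. Every model fits exactly, and the state does not decay.

## VI. Conclusions

For linear plants in a compact stabilizable set, LQ redesign gives a stable learning loop at every positive update period, provided that the models fit the data and forgetting is slow enough. For a general continuous stabilizing rule, the same guarantee holds exactly when its silent trajectories decay. This criterion certifies the flown L2F rule on a single-axis model, although its switched reference model can be unstable. It also exposes a failure of that rule on coupled axes. Under Assumption 4, optimal redesign with triggered updates gives a semiglobal guarantee for analytic nonlinear models.

The results assume state measurement and do not cover actuator limits or delays. The constants are worst-case bounds and are not intended as numerical flight margins. The analysis admits an $\mathcal L_1$ augmentation but does not quantify how much it reduces the initial excursion. These questions remain open.
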